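# Quantized Phase Precession in a Feed-Forward Model of Grid Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase precession of hippocampal place cells can drive the learning of grid fields. We ask what phase precession the grid cell itself then shows. We consider straight runs and a linear neuron with fixed weights, fed by Gaussian place fields whose phase advances linearly along the running direction. For non-negative weights with a rate map bounded above and away from zero, the net precession on long runs counts complex zeros of the rate map, and lies between zero and twice that of the inputs. For Gaussian weight fields on a hexagonal lattice, it is set exactly by a reciprocal lattice vector within explicit sectors of running direction, even if the field amplitudes differ by up to an explicit factor. Near six directions we prove the same for symmetric, single-peaked weight fields of radius at most 0.3 grid spacings, when the spacing is 5.1 to 7 place field widths and the inputs precess by one cycle per field.

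---

Place cells fire at progressively earlier phases of the theta rhythm as an animal crosses their fields [1], and so do many entorhinal grid cells [2–4]. Oscillatory interference models explain grid cell precession by postulating oscillators whose frequencies are tuned to the cosine of the running direction [5]. Alternatively, a neuron may inherit precession from its inputs. On a linear track, a uniform population of precessing cells sums to an oscillation at the theta frequency [6], whereas a spatially tuned population passes its precession on [7]. Monsalve-Mercado and Leibold [8] showed that spike-timing-dependent plasticity converts the timing of place cells into hexagonal weight patterns. They analyzed the spatial structure of the result, but not its timing. In this Letter we go beyond the one-dimensional results of [6,7] with sharp bounds for general weights and exact solutions for grids in the plane. In the regimes specified below, the grid cell rounds its input precession to a reciprocal lattice vector, which produces the cosine tuning that interference models assume.

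*Model.* We measure lengths in units of the place field width $\sigma$ and write $g(x)=e^{-|x|^2/2}$. The animal runs along $x(t)=x_0+vt\,\mathbf e$, with $|\mathbf e|=1$. Up to a constant factor, the place cell centered at $y$ fires at rate

$$H_y(t)=g(x-y)\,\{1+\cos[\omega_\theta t+q\,\mathbf e\cdot(x-y)]\}. \tag{1}$$

One cycle of precession per field corresponds to $q=q_0:=\pi/\sqrt{2\ln10}\approx1.46395$ [8]. Theorems 1 and 2 hold for every $q>0$.

In eq. (1) the phase depends on the distance to the field center projected on the running direction (cf. [3]). Resetting the phase on a circular field boundary would add an offset that depends on the lateral distance to the center. That offset cancels between two cells on the paths used to derive the learning kernel in [8], so both conventions give that kernel. Our results concern eq. (1).

As in [8], the postsynaptic neuron is linear, with weights $J\ge0$. We allow $J$ to be a measure. The output rate is

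$$E(t)=f(x)+\operatorname{Re}\big[e^{i\omega_\theta t}\psi(x)\big],\qquad f=g*J,\qquad \psi(x)=\int J(dy)\,g(x-y)\,e^{iq\,\mathbf e\cdot(x-y)}. \tag{2}$$

Here $f$ is the rate map, $m=|\psi|/f$ is the depth of theta modulation, and $\varphi=\arg\psi$ is the phase lead over the theta rhythm. On a run of length $L$ along which $\psi\neq0$, we follow $\varphi$ continuously and define the *net precession*

$$\kappa=[\varphi(x_0+L\mathbf e)-\varphi(x_0)]/L .$$

The mean angular frequency of the output is $\omega_\theta+\kappa v$. A single input has $\kappa=q$.

*General weights.* Completing the square in eq. (2), as in the Bargmann transform [9], gives

$$\psi(x)=e^{-q^2/2}f(x-iq\mathbf e). \tag{3}$$

The timing of the cell is thus determined by the analytic continuation of its rate map.

**Theorem 1.** Let $J\ge0$, and let $0<f_-\le f\le f_+$ on the line containing a run of length $L\ge1$ along which $\psi\ne0$. Let $N$ count the zeros of $z\mapsto f(x_0+z\mathbf e)$, with multiplicity, in the rectangle $0<\operatorname{Re}z<L$, $-q<\operatorname{Im}z<0$. Then

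$$\kappa=\frac{2\pi N}{L},\qquad 0\le\kappa\le2q,\qquad(\kappa-q)^2\le-2\langle\ln m\rangle\le q^2, \tag{4}$$

where $\langle\cdot\rangle$ averages over the run. Each relation holds up to an error $O(1/L)$ whose constant depends only on $q$ and $f_+/f_-$. The bounds $0$ and $2q$ cannot be improved.

All proofs are given in the Supplementary Material. The link between mean phase motion and zeros is classical [10], and the bound $2q$ is analogous to Obrechkoff's inequality for polynomials with positive coefficients [11]. This bound needs the positivity of the weights. Signed weights can produce $f=1+\frac12\cos kx_1$, for which long runs along $x_1$ give $\kappa\to k$ whenever $k$ is large.

Theorem 1 covers every nonzero weight pattern in a periodic box, at any stage of learning. On long runs such a cell cannot reverse the precession of its inputs, and can at most double it.

*Hexagonal grids.* Let $\Lambda$ be the hexagonal lattice with spacing $l$ and nearest-neighbor vectors satisfying $a_1+a_2+a_3=0$. Its rows are $d=\sqrt3\,l/2$ apart, and its shortest reciprocal vectors have length $2\pi/d$. At each $\lambda\in\Lambda$ we place an isotropic Gaussian weight field with variance $\tau^2\ge0$ and total weight $A_\lambda\in[A_-,A_+]$, $A_->0$. Then $\psi$ is a positive multiple of

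$$\Psi_P(x)=\sum_{\lambda}A_\lambda\,e^{-|x-\lambda|^2/2s^2}e^{iP\cdot(x-\lambda)},\qquad s^2=1+\tau^2,\qquad P=\frac{q\,\mathbf e}{s^2}. \tag{5}$$

An isolated field would precess at the rate $|P|$, which varies continuously with $q$ and $\tau$.

The lines $P\cdot a_j\in\pi+2\pi\mathbb Z$ cut the $P$ plane into the hexagons and triangles of a kagome tiling. For $P$ off these lines, let $n_j$ be the integer nearest to $P\cdot a_j/2\pi$. The tile containing $P$ has center

$$\mathbf k(P)=\frac{4\pi}{3l^2}\sum_j n_ja_j. \tag{6}$$

In a hexagon, $\sum n_j=0$ and $\mathbf k(P)$ is a reciprocal lattice vector. In a triangle, $\sum n_j=\pm1$. We also define the contrast of a Gaussian comb of period $D$,

$$C_s(D)=\frac{\vartheta_D(0)}{\vartheta_D(D/2)},\qquad\vartheta_D(u)=\sum_{n\in\mathbb Z}e^{-(u-nD)^2/2s^2}.$$

**Theorem 2.** (a) Let $l$ and $s$ be arbitrary, and suppose that

$$A_+/A_-<C_s(\sqrt3\,l)/C_s(l). \tag{7}$$

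If $P$ lies in an open hexagon, then $\inf|\psi|>0$ and $\varphi(x)-\mathbf k(P)\cdot x$ is bounded on the plane. Hence $\kappa=\mathbf k(P)\cdot\mathbf e+O(1/L)$ from every starting point.

(b) Let the amplitudes be equal, let $P$ lie in an open triangle, and let $l/s\to\infty$ with $lP$ fixed. Then $\psi$ eventually has exactly two zeros per unit cell, and the spatial mean of $\nabla\varphi$ is $\mathbf k(P)+o(1/l)$.

The right side of eq. (7) always exceeds 1, and it is asymptotic to $e^{l^2/4s^2}$ for large $l/s$. By (b), the hexagons form the largest open set on which the phase is free of singularities for all field widths. For Laurent polynomials, convex zero-free regions labeled by lattice vectors are known from the theory of amoebas [12]. Theorem 2 identifies such regions explicitly, and part (a) does not require periodic amplitudes.

To read off the tuning, suppose that $2\pi/\sqrt3<|P|l\le2\pi$. Let $\alpha$ be the angle between $\mathbf e$ and the nearest shortest reciprocal vector, which points perpendicular to a row of fields. The condition that $P$ lie in the hexagon around this vector reduces to $|P|l\cos(30^\circ+|\alpha|)>\pi$. Under eq. (7), the long-run frequency is therefore

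$$\omega_{\rm out}=\omega_\theta+\frac{4\pi v}{\sqrt3\,l}\cos\alpha\qquad\text{for }|\alpha|<\arccos\frac{\pi}{|P|l}-30^\circ. \tag{8}$$

The cell gains exactly one theta cycle per row crossed. The input precession and the field size determine only the width of the sector. At $|P|l=2\pi$, eq. (8) covers all directions except the six along the rows, and the frequency shift has a sixfold modulation of $1-\cos30^\circ\approx13\%$.

For example, take $q=q_0$, $l=6$ and $\tau^2=0.54$, the variance of a parabolic cap of radius $0.3\,l$. Then eq. (8) covers 88% of all directions, and the amplitudes may differ by a factor of 300. This tolerance matters because real grid fields differ in strength [13]. For $\sigma=10$ cm and $v=25$ cm/s, the inputs run 0.58 Hz faster than theta, and the output runs $0.48\cos\alpha$ Hz faster.

*Weights that vanish between fields.* The learned weights in [8] are not Gaussian. They are clipped to zero outside fields of radius about $0.3\,l$, and their profile is not known in closed form. Their spacing can be estimated from the learning kernel. For the reference window of [8] and $\sigma=10$ cm, its Fourier transform is approximately proportional to $e^{-k^2}[0.88\,I_0(2q_0k)-1]$, with $I_0$ the modified Bessel function. This peaks near $k=1.4$, or $l\approx5.2$, and clipping is reported to lower the wave number slightly. These numerical observations motivate the hypotheses of the next result.

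**Theorem 3.** Let $q=q_0$ and $5.1\le l\le7$. Take the first coordinate along a shortest reciprocal vector $\mathbf k$. Let $J(y)=\sum_\lambda b(y-\lambda)$, where $b\ge0$ is bounded, has positive integral, and vanishes for $|y|>0.3\,l$. Assume that, for each $y_2$, the function $b(y_1,y_2)$ is even in $y_1$ and nonincreasing in $|y_1|$. Then, for all $\mathbf e$ in an open sector around $\mathbf k$, $\psi$ has no zeros and $\varphi(x)-\mathbf k\cdot x$ is periodic. The frequency in this sector is that of eq. (8).

If $b$ has the symmetries of the lattice and convex superlevel sets, this applies to all six directions. Theorems 2(a) and 3 also tolerate irregular weights. A perturbation $\delta J$ with $g*|\delta J|<\inf|\psi|$ changes $\varphi$ by less than $\pi/2$ and leaves the long-run frequency unchanged.

*Conclusion.* Within the sectors found here, a feed-forward grid cell acts as a velocity-controlled oscillator whose gain is fixed by the grid spacing. Its frequency does not depend on the spatial offset of the grid, so cells that differ only in offset share the same sixfold tuning. This prediction concerns the phase followed continuously between fields, for instance in the synaptic drive, rather than the slope within one field. It applies to cells driven by the hippocampus, and does not address the entorhinal precession that survives hippocampal inactivation [2]. We have taken the weight geometry as given: we have not proved that the learning dynamics converges to it, and Theorem 3 gives no explicit sector width.

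## Supplementary Material

*A. Zeros of a Gaussian comb.* Jacobi's product formula reads

$$\sum_n r^{n^2}e^{in\theta}=\prod_{n\ge1}(1-r^{2n})(1+2r^{2n-1}\cos\theta+r^{4n-2}),\qquad0<r<1. \tag{S1}$$

This function is positive, largest at $\theta=0$ and smallest at $\theta=\pi$. The ratio of the two values increases strictly with $r$. By Poisson summation, $\vartheta_D(u)$ is proportional to (S1) with $r=e^{-2\pi^2s^2/D^2}$ and $\theta=2\pi u/D$. Thus $C_s(D)=\max\vartheta_D/\min\vartheta_D$, and $C_s$ is strictly increasing.

The following lemma is a two-sided relative of Hutchinson's criterion for real zeros [14]. For equal coefficients it gives the classical zeros of the theta function.

**Lemma.** Let $B_n>0$ and $\sup B_n/\inf B_n<C_s(2d)$. Then all zeros of $F(z)=\sum_nB_ne^{-(z-nd)^2/2s^2}$ lie on the lines $\operatorname{Im}z\in(2\mathbb Z+1)\pi s^2/d$. Each line has exactly one zero, which is simple, in each interval $jd<\operatorname{Re}z<(j+1)d$, and no others.

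*Proof.* Rescale so that $|B_n-1|\le\epsilon$, where $(1+\epsilon)/(1-\epsilon)<C_s(2d)$. Put $\gamma_n=e^{-n^2d^2/2s^2}$. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $\gamma_n$ over even and odd $n$, so that $C_s(2d)=\Sigma_0/\Sigma_1$.

With $w=e^{zd/s^2}$ we have $e^{z^2/2s^2}F(z)=\sum B_n\gamma_nw^n$. On the circle $w=e^{jd^2/s^2+i\theta}$, this is a positive multiple of

$$e^{ij\theta}\sum_nB_{j+n}\gamma_ne^{in\theta}.$$

By (S1), the last sum has real part at least $\Sigma_0-\Sigma_1-\epsilon(\Sigma_0+\Sigma_1)>0$. The Laurent series therefore has winding number $j$ on this circle, and exactly one zero between consecutive circles. That zero is real by conjugation symmetry, and negative because the coefficients are positive. ∎

*B. Proof of Theorem 1.* The function $F(z)=f(x_0+z\mathbf e)$ is entire. Since $J\ge0$,

$$|F(\xi+ih)|\le e^{h^2/2}F(\xi)\qquad(\xi,h\text{ real}). \tag{S2}$$

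We first bound the change of $\arg F$ along a zero-free vertical segment from $\xi$ to $\xi-ih$, with $h\le2q$. The entire function $G(u)=[F(\xi+iu)+F(\xi-iu)]/2$ equals $\operatorname{Re}F(\xi-iu)$ for real $u$. It satisfies $G(0)\ge f_-$ and $|G(u)|\le f_+e^{|u|^2/2}$. By Jensen's formula on $|u|\le4q$, it has at most $[\ln(f_+/f_-)+8q^2]/\ln2$ zeros in $|u|\le2q$. Between successive real zeros, $\arg F$ changes by at most $\pi$. The total change is thus $O(1)$.

Now let

$$U(h)=\frac1L\int_0^L\ln\frac{|F(\xi-ih)|}{F(\xi)}\,d\xi,\qquad0\le h\le2q,$$

and let $N(h)$ count the zeros in the open rectangle of depth $h$. The function $U$ is continuous. Except at finitely many $h$, the Cauchy–Riemann equations identify $LU'(h)$ with the change of $\arg F$ along the lower side. On the upper side $F>0$. The argument principle gives

$$U'(h)=2\pi N(h)/L+O(1/L). \tag{S3}$$

If a vertical side contains a zero, we move that side slightly inward and pass to the limit. At $h=q$, eqs. (3) and (S3) give $\kappa=2\pi N/L+O(1/L)$.

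Since $N(h)$ is non-negative and nondecreasing, integrating (S3) yields

$$U(q)\ge-O(1/L),\qquad U(h)\ge U(q)+\kappa(h-q)-O(1/L).$$

Moreover, $U(h)\le h^2/2$ by (S2), and $U(q)=q^2/2+\langle\ln m\rangle$ by eq. (3). The first inequality is therefore $-2\langle\ln m\rangle\le q^2+O(1/L)$. Combining both at $h=2q$ gives $\kappa\le2q+O(1/L)$. For general $h$, the second gives

$$(\kappa-q)^2\le-2\langle\ln m\rangle+(h-\kappa)^2+O(1/L).$$

Choosing the $h\in[0,2q]$ nearest to $\kappa$ completes eq. (4).

Uniform weights have $\kappa=0$. For equal weights on lines perpendicular to the run and $2\pi/k$ apart, the Lemma gives $\kappa\to k$ whenever $k/2<q<3k/2$. Letting $k\uparrow2q$ shows that the upper bound is sharp. ∎

*C. Proof of Theorem 2.* (a) Let $\mathbf k$ be a shortest reciprocal vector, and take $x_1$ along it. At fixed $x_2$, the rate map has the form in the Lemma, with

$$B_n=\sum_{\lambda\in\text{row }n}A_\lambda e^{-(x_2-\lambda_2)^2/2s^2}.$$

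Here $\sup B_n/\inf B_n\le(A_+/A_-)C_s(l)<C_s(2d)$. Hence $\Psi_P$ has no zeros for $P=u\mathbf k$ with $|u|<1/2$. The convex hull of these three segments is the open hexagon $\mathcal H=\{P:|P\cdot a_j|<\pi,\ j=1,2,3\}$.

Let $Z$ be the set of $P$ for which $\Psi_P(x)\neq0$ for all $x$ and all amplitudes in $[A_-,A_+]^\Lambda$. By translation, it suffices to take $x$ in a closed unit cell. The amplitude space is compact in the product topology, and $\Psi$ is jointly continuous. Thus $Z$ is open, and $|\Psi_P|$ is uniformly bounded below for $P$ in compact subsets of $Z$. The component $Z_0$ containing the origin includes the three segments.

Bochner's tube theorem [15] states that a function holomorphic on $\mathbb R^2+i\Omega$, with $\Omega$ open and connected, extends holomorphically to the tube over the convex hull of $\Omega$. Since $\Psi_P(x)$ is a positive multiple of $f(x-is^2P)$, we can apply it to $1/f$ with $\Omega=-s^2Z_0$. The identity $f\cdot(1/f)=1$ persists under continuation, so $f$ has no zeros in the larger tube. This holds for every choice of amplitudes, and therefore $\mathcal H\subset Z$.

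For $P\in\mathcal H$, the function

$$\operatorname{Im}\int_0^1\frac{\partial_u\Psi_{uP}(x)}{\Psi_{uP}(x)}\,du$$

is a continuous argument of $\Psi_P(x)$, because $\Psi_0>0$. It is bounded in $x$, since the numerator is uniformly bounded and the denominator is uniformly bounded away from zero. The other hexagons follow from $\Psi_{P+\mathbf k}=e^{i\mathbf k\cdot x}\Psi_P$, which holds for every reciprocal vector $\mathbf k$.

(b) Consider a closed lattice triangle with corners $\lambda_1,\lambda_2,\lambda_3$ and center $x_c$. Each of its points is within $l/\sqrt3$ of a corner, and at least $\sqrt3\,l/2$ from every lattice point that is not a corner. Set $A_\lambda=1$ and $Y=l(x-x_c)/s^2$. Dividing $e^{-iP\cdot x}\Psi_P$ by the sum of the three corner Gaussians gives

$$\sum_{j=1}^3p_j(Y)\,\zeta_j+o(1),\qquad\zeta_j=e^{-iP\cdot\lambda_j},\qquad p_j\propto e^{Y\cdot(\lambda_j-x_c)/l},\quad\sum_jp_j=1.$$

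The error and its $Y$ gradient tend to zero uniformly on the triangle.

Along a side $a_j$, the principal change of $\arg\zeta$ is $2\pi n_j-P\cdot a_j$. These three changes sum to $\pm2\pi$, so the origin lies in the interior of the triangle $\zeta_1\zeta_2\zeta_3$. The map $Y\mapsto\sum p_j\zeta_j$ is a diffeomorphism of the plane onto that interior. It has one zero, which is nondegenerate, and it is bounded away from zero outside any neighborhood of that point. For large $l/s$, therefore, $\Psi_P$ has exactly one zero in each lattice triangle. This zero is nondegenerate and lies at distance $O(s^2/l)$ from the center. In particular, $\nabla\varphi$ is integrable.

Along a lattice edge $a_j$ the third corner is negligible, so $\varphi$ changes by $2\pi n_j+o(1)$. By periodicity the change is exactly $2\pi n_j$.

Now consider lines parallel to $a_1$ between two adjacent rows. The zeros lie at heights $d/3+o(l)$ and $2d/3+o(l)$. A line below or above both heights can be deformed into a row without crossing a zero, and gains $2\pi n_1$ per period. A line between them can be deformed into the zigzag with steps $-a_2,-a_3$, and gains $-2\pi(n_2+n_3)$. The spatial mean of $a_1\cdot\nabla\varphi$ is thus

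$$\tfrac{2\pi}3(2n_1-n_2-n_3)+o(1)=a_1\cdot\mathbf k(P)+o(1).$$

The same argument applies to $a_2$. ∎

*D. Proof of Theorem 3.* It suffices to treat $\mathbf e$ parallel to $\mathbf k$. Indeed, $\psi$ is periodic in $x$ and continuous in $\mathbf e$, so its nonvanishing and its winding numbers persist for nearby directions. We show that the contributions of the rows behind and ahead of the animal never have opposite phases.

Set $R=0.3\,l$, so that $\pi/2<qR<\pi$. Fix $x_2$. Row $n$ has the effective profile

$$b_n(u)=\int b(u,y_2)\,\vartheta_l(x_2-y_2-nl/2)\,dy_2,$$

with $s=1$ in $\vartheta_l$. This profile is even, nonincreasing in $|u|$, and supported in $[-R,R]$. It depends only on the parity of $n$, and $b_n\le C_1(l)\,b_{n'}$ for all $n,n'$. Write

$$T[b_n](\xi)=\int b_n(u)\,g(\xi-u)\,e^{iq(\xi-u)}\,du .$$

For $x_1=\xi\in[0,d]$ we have $\psi=V_-(\xi)+\overline{V_+(d-\xi)}$, where

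$$V_-(\xi)=\sum_{n\ge0}T[b_{-n}](\xi+nd),\qquad V_+(\xi)=\sum_{n\ge0}T[b_{n+1}](\xi+nd).$$

We claim that, on $[0,d]$, both $V_\pm$ are nonzero and have continuous arguments $\theta_\pm$ satisfying

$$q(\xi-R)+\arctan(q/\xi)-\delta(\xi)\le\theta_\pm(\xi)\le q\xi+\delta(\xi),\qquad\delta(\xi)=\tfrac12e^{-2.8\xi}. \tag{S4}$$

Each $b_n$ is a positive mixture of indicators of intervals $[-w,w]$ with $w\le R$. Let $T_w$ be the value of $T$ for such an indicator, and let $f_w(\xi)=\int_{-w}^wg(\xi-u)\,du$.

**Step 1: modulus of one row.** For all real $u$,

$$\cos u\ge\cos q-\frac{\sin q}{2q}(u^2-q^2).$$

This holds because $\sin u/u$ exceeds $\sin q/q$ on $(0,q)$ and is smaller for $u>q$. A unit Gaussian conditioned on an interval has variance at most 1 [16]. Applying the inequality to $q$ times the centered variable gives

$$|T_w|\ge f_w\cos q>0.106\,f_w. \tag{S5}$$

**Step 2: phase of one row.** For $\xi>0$ put $z=\xi+iq$. Then $T_w=2g(\xi)e^{iq\xi}\,\overline{G_w}$, with $G_w=\int_0^wg(u)\cosh(zu)\,du$. For $0<u\le R$, the number $\cosh(zu)$ lies in the upper half-plane. Its argument has derivative

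$$\frac{q\sinh2\xi u+\xi\sin2qu}{\cosh2\xi u+\cos2qu}>0.$$

Its integral $S(u)=\sinh(zu)/z$ therefore also has increasing argument in $(0,\pi)$. Since $g$ decreases, $G_w$ is a positive mixture of values $S(u)$ with $u\le R$. Also $\arg\sinh(zR)\le qR$, because $\pi/2<qR<\pi$. Consequently

$$0\le\arg G_w\le\arg S(R)\le qR-\arctan(q/\xi).$$

Thus $\arg T_w$ satisfies (S4) with $\delta=0$. The case $\xi=0$ follows by continuity and (S5).

**Step 3: distant rows.** For $D=nd$ with $n\ge1$,

$$\frac{f_w(\xi+D)}{f_w(\xi)}=e^{-D^2/2-D\xi}\,\frac{\int_0^wg(u)\cosh[(\xi+D)u]\,du}{\int_0^wg(u)\cosh(\xi u)\,du}\le e^{-(D-R)\xi}\,\frac{e^{-D^2/2+DR}}{2DR}.$$

Here we used $\cosh[(\xi+D)u]\le e^{\xi R}\cosh Du$ and $\cosh\xi u\ge1$. We then bounded the mean of $\cosh Du$ under the decreasing weight $g$ by its uniform mean, which is at most $\sinh(DR)/DR$.

For $l\ge5.1$ we have $C_1(l)\le0.50001\,e^{l^2/8}$, and each term of the following series is less than $e^{-22}$ times the preceding one. Hence

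$$C_1(l)\sum_{n\ge1}\frac{e^{-n^2d^2/2+ndR}}{2ndR}\le\frac{1.001\,e^{0.00981\,l^2}}{1.039\,l^2}<0.048,$$

since the middle expression decreases on $[5.1,7]$. Also $d-R>2.8$.

Let $\nu$ be the mixing measure of the nearest row, so that the $n=0$ term of $V_\pm$ is $\int\nu(dw)\,T_w$. By (S5) and the last two estimates,

$$V_\pm=\int\nu(dw)\,\big(T_w+\eta\,|T_w|\big)\quad\text{for some }|\eta|\le0.46\,e^{-2.8\xi}.$$

The perturbation rotates each $T_w$ by at most $\arcsin|\eta|\le\delta(\xi)$. Every integrand is thus nonzero and lies in the sector (S4). That sector has opening less than $\pi$, because $e^{-2.8\xi}<\arctan(q/\xi)$ on $[0,d]$, as one sees by treating $\xi\le0.9$ and $\xi\ge0.9$ separately. The integral is then nonzero and lies in the same sector, which proves the claim.

**Step 4: no cancellation.** We show that

$$\pi<\theta_-(\xi)+\theta_+(d-\xi)<3\pi. \tag{S6}$$

The bounds supplied by (S4) are symmetric under $\xi\mapsto d-\xi$, so take $\xi\le d/2$. Then $\delta(d-\xi)<0.0011$. The upper bound follows from $qd+0.502<9.38<3\pi$.

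For the lower bound we need $M(\xi)>\delta(\xi)+\delta(d-\xi)$, where

$$M(\xi)=q(d-2R)+\arctan\frac q\xi+\arctan\frac q{d-\xi}-\pi .$$

The function $M$ is convex and symmetric about $d/2$, so it decreases on $[0,d/2]$. It increases with $l$, since $q^2+(d-\xi)^2>7$ gives $\partial_lM>q(0.266-0.867/7)>0$. The minimum $M(d/2)$ increases with $l$ as well, because $\partial_\xi M=0$ there. Evaluating $M$ at $l=5.1$ at the right endpoints, and $\delta$ at the left endpoints, gives:

| Range of $\xi$ | $M$ exceeds | $\delta(\xi)+\delta(d-\xi)$ is below |
|---|---|---|
| $[0,\,0.2]$ | 0.61 | 0.51 |
| $[0.2,\,0.7]$ | 0.34 | 0.29 |
| $[0.7,\,1.4]$ | 0.10 | 0.08 |
| $[1.4,\,d/2]$ | 0.015 | 0.012 |

This proves (S6).

**Step 5: winding.** By (S6), the two terms of $\psi$ have arguments $\theta_-(\xi)$ and $2\pi-\theta_+(d-\xi)$ that differ by less than $\pi$. Thus $\psi\ne0$, and a continuous argument $\varphi$ lies between them.

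By (S4), $\theta_\pm(0)\in(-\pi,\pi)$ and $\theta_\pm(d)\in(\pi,3\pi)$. Hence $\varphi(0)\in(-\pi,\pi)$ and $\varphi(d)\in(\pi,3\pi)$. Reflection symmetry makes $\psi$ real on every row, so $\varphi(0)=0$ and $\varphi(d)=2\pi$ for every $x_2$. The phase is therefore constant along each row and gains $2\pi$ from one row to the next. Since $\psi$ is periodic, so is $\varphi-\mathbf k\cdot x$. ∎
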